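# Barron's Theorem for Invariant Networks, by Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Building a symmetry into a neural network by group-averaging can multiply its width by the order of the group. Lawrence (2022) showed that for permutation groups, and for targets with summable Fourier coefficients, much of this cost can be avoided by drawing orbits of frequencies at random. We give a deterministic proof of that theorem in a few lines: keep every Fourier coefficient whose modulus exceeds a threshold. The resulting network is invariant automatically, counting bounds its width, and Parseval's identity bounds its error. One choice of threshold gives Lawrence's theorem with constant 1. Another gives a stronger bound that does not depend on the group or its orbits.

**Keywords:** Invariance, permutation groups, Barron, Fourier series, thresholding

## 1. Introduction

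A network that models a symmetric function should ideally share its symmetry without being much larger than an unconstrained network. Yarotsky (2018) and Maron et al. (2019) established that invariant architectures are universal. Without symmetry, Barron (1993) went beyond universality, obtaining squared error $O(1/h)$ from $h$ hidden units under a condition on the Fourier transform. Averaging such a network over a finite group $G$ makes it invariant, but may take $|G|h$ units.

Lawrence (2022) reduced this overhead for subgroups of $S_n$ by applying Maurey's sampling argument (Pisier, 1981) to whole orbits of frequencies. Later, Yang and Zhu (2025) used sampling to bound the error of group-averaged networks with Lipschitz activations, and Siegel et al. (2026) obtained rates for equivariant architectures on Hölder classes. Bachmayr et al. (2024) studied approximation by sparse symmetric polynomials. These later results concern other settings, and the original proof of Lawrence's theorem is the only one we know of.

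Orbit sampling has a drawback: orbits differ in size, so the width of the sampled network is itself random. This leads us to ask: *can the frequencies be chosen by a rule that respects every permutation symmetry of the target, without referring to the group?*

The most familiar rule of nonlinear approximation does so. Keeping the large coefficients of an orthonormal expansion underlies the estimate known as Stechkin's lemma (Stechkin, 1955). See DeVore (1998) for thresholding in general, and Moeller et al. (2025, Lemma 3.2) for the lemma in the setting of periodic Barron-type spaces. Our width and error estimates are this classical argument, which we write out in full. The invariance of the Fourier coefficients is also standard, and is used by Lawrence as well. What we add is the observation that a threshold never splits an orbit, so these two facts already prove the theorem.

**Our Contributions** We prove the main theorem of Lawrence (2022) in a stronger form (Theorem 2), using nothing beyond Fourier inversion and Parseval's identity. Appendix A.1 contains the entire proof. Separately, we recover that paper's refined bound for unequal orbits (Theorem 5), and for completeness we include a short derivation of its formula for rotations (Theorem 7).

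**Preliminaries and Notation** A group $G\le S_n$ acts on $[0,1]^n$ and $\mathbb Z^n$ by permuting coordinates. Let $f:[0,1]^n\to\mathbb R$ be integrable and $G$-invariant, so that $f(gx)=f(x)$ for all $g\in G$. Write

$$\hat f(w)=\int_{[0,1]^n}f(x)e^{-2\pi i\langle w,x\rangle}\,dx\qquad(w\in\mathbb Z^n).$$

These coefficients are constant on orbits, as we check in Appendix A.1. Let $\mathcal O$ be the set of orbits on which $\hat f\neq0$, and let $m$ and $M$ be their smallest and largest sizes. Put

$$\mathcal N=\sum_{w\in\mathbb Z^n}|\hat f(w)|,\qquad \mathcal A=\sum_{o\in\mathcal O}|\hat f(o)|.$$

We assume $0<\mathcal N<\infty$, since otherwise there is nothing to prove. Then $f$ equals its uniformly convergent Fourier series almost everywhere. Norms and inner products of functions are those of $L^2([0,1]^n)$.

Our two-layer cosine networks have the form

$$x\mapsto\sum_{w\in S}a_w\cos(2\pi\langle w,x\rangle+b_w),$$

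with one hidden unit for each element of a finite set $S\subset\mathbb Z^n$. We call the network *invariant* if $S$ is a union of orbits and $a_w,b_w$ are constant on each orbit. Applying $g$ to the input then permutes hidden units with equal output weights, so the output is unchanged. The width can always be increased to a prescribed value by adding frequencies $(j,\dots,j)$ with output weight zero.

**Lawrence's Theorem** In this notation, the result to be proved reads as follows.

**Theorem 1 (Lawrence, 2022, Theorem 2)** *There is an absolute constant $C$ such that, for every integer $k\ge1$, some invariant two-layer cosine network $NN$ with $kM$ hidden units satisfies*

$$\|f-NN\|^2\le C\,\frac{\mathcal N\mathcal A}{k}\le C\,\frac{\mathcal N^2}{mk}.$$

## 2. Subgroups of $S_n$

For a finite subset $S$ of the support of $\hat f$, define

$$NN_S(x)=\operatorname{Re}\sum_{w\in S}\hat f(w)e^{2\pi i\langle w,x\rangle}=\sum_{w\in S}|\hat f(w)|\cos\big(2\pi\langle w,x\rangle+\arg\hat f(w)\big).$$

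**Theorem 2** *Let $t>0$ and $S=\{w:|\hat f(w)|>t\}$. Then $NN_S$ is an invariant network, and*

$$|S|\le\frac{\mathcal N}{t},\qquad\|f-NN_S\|^2\le t\,\mathcal N.$$

*In particular:*

*(a) The threshold $t=\mathcal A/k$ gives Theorem 1 with $C=1$, and $S$ consists of at most $k$ orbits.*

*(b) The threshold $t=\mathcal N/h$ gives an invariant network with at most $h$ hidden units and squared error at most $\mathcal N^2/h$, for every $h\ge1$.*

The proof is in Appendix A.1. Frequencies in one orbit have the same coefficient, so they are kept or discarded together. Each kept frequency uses more than $t$ of the total mass $\mathcal N$. Each discarded frequency contributes at most $t|\hat f(w)|$ to the squared error.

**Remark 3 (Comparison to orbit sampling)** *The original proof treats the even and odd parts of $f$ separately. It proves orthogonality relations for real trigonometric functions, handles orbits containing both $w$ and $-w$, and computes the norms of orbit sums. It then writes each part as an expectation over orbits and applies Maurey's lemma. Complex exponentials would shorten the first steps, but the orbit norms, the sampling distribution, the variance calculation and the choice of a good sample would remain. Thresholding needs none of these.*

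*It also proves more. At width $kM$, part (b) guarantees squared error $\mathcal N^2/(kM)$, with the largest orbit size in place of the smallest. This improves even on $\mathcal N\mathcal A/k$, by the factor $M\mathcal A/\mathcal N\ge1$. If the constant term carries half of the Fourier mass, that factor is at least $M/2$, and $M$ can be as large as $n!$.*

**Remark 4 (Comparison to unconstrained networks)** *Part (b) is optimal up to a constant among networks with integer frequencies, invariant or not. The function $f(x)=\frac1{2h}\sum_{j=1}^{2h}\cos(2\pi j(x_1+\dots+x_n))$ is invariant under every $G\le S_n$ and has $\mathcal N=1$. A network with $h$ units misses at least $h$ of the pairs $\pm(j,\dots,j)$. By Parseval's identity each missed pair costs $1/(8h^2)$, so the squared error is at least $1/(8h)$.*

To handle orbits of unequal size, Lawrence (2022, Theorem 5) gives a second estimate, for even $f$, meaning $f(x)=f(\mathbf 1-x)$. In this case $\hat f$ is real. Draw $o\in\mathcal O$ with probability $p_o=|o|\,|\hat f(o)|/\mathcal N$, and set

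$$s=|o|,\qquad\mu=\mathbb E[s],\qquad v_o(x)=\sum_{w\in o}\operatorname{sgn}(\hat f(w))\cos(2\pi\langle w,x\rangle).$$

The estimate is expressed through

$$B_k=(2-k)\mu\|f\|^2-2\big\langle f,\mathbb E[\mathcal Ns\,v_o]\big\rangle+\mathcal N^2\mathbb E[s^2]+(k-1)\mu^2\mathcal N^2.$$

Keeping the largest coefficients meets this bound as well (see Appendix A.2).

**Theorem 5** *Let $k\ge1$, and let $S$ be the union of the $k$ orbits in $\mathcal O$ with largest $|\hat f(o)|$. Break ties arbitrarily, and take all of $\mathcal O$ if it has fewer than $k$ members. Then $NN_S$ is invariant, and*

$$|S|\cdot\|f-NN_S\|^2\le\frac{\mathcal N^2}{4}.$$

*If $f$ is even, the left side is also at most $B_k/(2k)$.*

**Remark 6** *The statement in Lawrence (2022) compares the squared error with $B_k$, whereas its proof compares the product of width and squared error with $B_k/k$. Since $|S|\ge1$, Theorem 5 gives the upper bound in both forms.*

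## 3. Rotations

Lawrence (2022, Theorem 7) also shows that the $SO(n)$-average of a step unit is a single unit with a different nonlinearity, so averaging adds no width. That result is independent of Theorem 1, and was derived from the spherical cap formula of Li (2011). Appendix A.3 derives it from the standard Gaussian description of the sphere, an argument for which we claim no novelty. Let $I_z(\alpha,\beta)$ denote the regularized incomplete beta function, which is the distribution function of the $\mathrm{Beta}(\alpha,\beta)$ law.

**Theorem 7 (Lawrence, 2022)** *Let $n\ge2$, $w,x\in\mathbb R^n$ and $r=\|w\|\,\|x\|>0$. For $0\le b\le r$ and $\phi=\arccos(b/r)$,*

$$\int_{SO(n)}\mathbb 1(\langle w,gx\rangle\ge b)\,dg=\frac12I_{\sin^2\phi}\Big(\frac{n-1}2,\frac12\Big),$$

*where $dg$ is Haar probability measure.*

We have made the range of $b$ explicit. For $-r\le b<0$, the average is one minus the right side. If $|b|>r$ or $r=0$, the integrand is constant.

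## 4. Conclusion

For periodic functions with summable Fourier coefficients, permutation invariance costs nothing in the Barron rate. The bound $\mathcal N^2/h$ is attained by a network that is built without knowledge of the group and inherits every permutation symmetry of the target. Like the original proof, ours relies on orthogonality with respect to Lebesgue measure. It would be interesting to know when a width bound independent of the group holds for other input distributions, or for sigmoidal and ReLU units.

## Appendix A. Proofs

### A.1. Proof of Theorem 2, and hence of Theorem 1

*Width.* We have $t|S|\le\sum_{w\in S}|\hat f(w)|\le\mathcal N$.

*Invariance.* Each $g\in G$ preserves the cube, Lebesgue measure and inner products. Substituting $x=gy$ gives

$$\hat f(gw)=\int_{[0,1]^n}f(gy)e^{-2\pi i\langle gw,gy\rangle}\,dy=\hat f(w).$$

Hence $S$ is a union of orbits, and the output weights and biases of $NN_S$ are constant on each.

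*Error.* Since $f$ is real, $f-NN_S$ is the real part of $\sum_{w\notin S}\hat f(w)e^{2\pi i\langle w,x\rangle}$. By $|\operatorname{Re}z|\le|z|$ and Parseval's identity,

$$\|f-NN_S\|^2\le\sum_{w\notin S}|\hat f(w)|^2\le t\sum_{w\notin S}|\hat f(w)|\le t\,\mathcal N.\tag{1}$$

*Choice of threshold.* Part (b) is immediate. For (a), the identity $\mathcal N=\sum_o|o|\,|\hat f(o)|$ gives $m\mathcal A\le\mathcal N\le M\mathcal A$. With $t=\mathcal A/k$, therefore,

$$|S|\le\frac{k\mathcal N}{\mathcal A}\le kM,\qquad\|f-NN_S\|^2\le\frac{\mathcal N\mathcal A}{k}\le\frac{\mathcal N^2}{mk}.$$

Each orbit in $S$ contributes more than $\mathcal A/k$ to $\mathcal A$, so there are at most $k$ of them. ∎

### A.2. Proof of Theorem 5

The $k$ largest values exist because $\mathcal A<\infty$, and $NN_S$ is invariant because $S$ is a union of orbits. Let $t=\min_{w\in S}|\hat f(w)|$ and $P=\sum_{w\in S}|\hat f(w)|$. Then $|S|\le P/t$. Every coefficient outside $S$ has modulus at most $t$, so the first two inequalities of (1) give $\|f-NN_S\|^2\le t(\mathcal N-P)$. Multiplying,

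$$|S|\cdot\|f-NN_S\|^2\le P(\mathcal N-P)\le\mathcal N^2/4.$$

For even $f$, it remains to show $B_k\ge2kP(\mathcal N-P)$. Write $p=p_o$ for the probability of the drawn orbit. We have $\langle f,v_o\rangle=\mathcal Np$, and Parseval's identity gives $\|f\|^2=\mathcal N^2\mathbb E[p/s]$. Hence

$$\frac{B_k}{\mathcal N^2}=\mathbb E\big[s^2-2ps+\mu p/s\big]+(k-1)\,\mathbb E\big[\mu(\mu-p/s)\big].$$

Both bracketed expressions are at least $1-p$. For the second, this follows from $\mu,s\ge1$. The first equals $1-2p+\mu p\ge1-p$ when $s=1$, and is at least $s(s-2p)\ge4(1-p)$ when $s\ge2$. Therefore

$$B_k\ge k\mathcal N^2\,\mathbb E[1-p]=k\mathcal N^2\sum_{o\ne o'}p_op_{o'}\ge2kP(\mathcal N-P),$$

where the last step keeps only the ordered pairs with exactly one orbit in $S$. ∎

### A.3. Proof of Theorem 7

For Haar-distributed $g$, the vector $gx/\|x\|$ is uniform on the unit sphere. Thus $U=\langle w,gx\rangle/r$ has the law of $Z_1/\|Z\|$, where $Z$ is a standard Gaussian vector in $\mathbb R^n$. In particular, $U$ is symmetric and has no atoms.

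Moreover, $1-U^2$ has the law of $Y/(Y+Z_1^2)$, where $Y=Z_2^2+\dots+Z_n^2$. The variables $Y$ and $Z_1^2$ are independent and chi-squared, with $n-1$ and $1$ degrees of freedom, so this law is $\mathrm{Beta}(\frac{n-1}2,\frac12)$. For $0\le b\le r$,

$$\Pr(U\ge\cos\phi)=\tfrac12\Pr(1-U^2\le\sin^2\phi)=\tfrac12I_{\sin^2\phi}\Big(\frac{n-1}2,\frac12\Big).$$

For $-r\le b<0$, use $\Pr(U\ge b/r)=1-\Pr(U\ge-b/r)$. ∎
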